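# When is the convergence rate of the block Gibbs sampler for Bayesian linear mixed models free of $X$?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abrahamsen and Hobert [*Bernoulli* **23** (2017) 459–478] proved that the block Gibbs sampler for the Bayesian linear mixed model is geometrically ergodic under conditions that do not restrict the fixed-effects matrix $X$. We ask whether the *rate* of convergence can also be bounded without reference to $X$. The answer is arithmetic. Under their conditions, the rate is bounded away from one, uniformly in $X$ and in its number of columns $p$, if and only if no nonempty sum of nonpositive shape hyperparameters is a multiple of $1/2$. The usual improper default priors fail this test. If $\gamma$ is the distance of the hyperparameters from failure, then the worst relaxation time over matrices of norm at most $D$ has exact order $1+\min\{\gamma^{-2},\log^2D\}$. For proper priors we give an explicit bound on the rate, which is sharp when all shapes are at least 2, and we find the exact limit of the rate as $p\to\infty$.

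## 1. Introduction

Consider the linear mixed model
$$Y=X\beta+\sum_{i=1}^rZ_iu_i+e,$$
where $X$ is $N\times p$, $Z_i$ is $N\times q_i$, and $u_i\sim \mathrm N(0,\lambda_i^{-1}I)$ and $e\sim\mathrm N(0,\lambda_0^{-1}I)$ are independent. Put $Z=(Z_1\ \cdots\ Z_r)$, $q=q_1+\dots+q_r$ and $q_0=N$. The parameters have independent priors: $\beta\sim\mathrm N_p(\mu_\beta,\Sigma_\beta)$, and $\lambda_i$ has the possibly improper density $\lambda_i^{a_i-1}e^{-b_i\lambda_i}$ for $i=0,\dots,r$. Throughout, we assume that
$$b_0>0\quad\text{and, for each }i,\quad a_i+q_i/2>0\ \text{ and either }\ b_i>0\ \text{ or }\ a_i<b_i=0. \tag{1}$$
The prior is then proper exactly when every $a_i$ is positive.

The block Gibbs sampler alternates between draws of $\theta=(\beta,u_1,\dots,u_r)$ and draws of $\lambda$. The draws of $\lambda$ form a reversible Markov chain with kernel $P$ and invariant distribution $\pi$, the marginal posterior. Geometric ergodicity means that, for some finite function $M$ and some $\varrho<1$,
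$$\|P^n(\lambda,\cdot)-\pi\|_1\le M(\lambda)\varrho^n,\qquad n\ge1. \tag{2}$$
The infimum of the admissible $\varrho$ is the *convergence rate* $\rho$. It equals the norm of $P$ on the mean-zero functions in $L^2(\pi)$; see [19] and (8) below. We call $T=1/(1-\rho)$ the *relaxation time*. The asymptotic variance of the ergodic average of any $f\in L^2(\pi)$ is at most $2T\operatorname{Var}_\pi f$.

Román and Hobert [20, 21] gave sufficient conditions for (2) when $X$ has full column rank. Abrahamsen and Hobert [1] (hereafter A&H) removed every assumption on $X$, so that $p>N$ is allowed. De la Cruz and Humeniy [7] have recently treated heavy-tailed random effects. These results are qualitative. In particular, the constants in A&H's drift inequality diverge with the largest singular value $d_{\max}$ of $X\Sigma_\beta^{1/2}$, which typically grows with $p$.

The closest quantitative results concern structured sequences of data sets. Jin and Hobert [12] assume a well-conditioned $X$ of full column rank, and Ascolani and Zanella [2] treat exchangeable hierarchical models. Exact rates are known in regression when the prior variance of $\beta$ is proportional to $1/\lambda_0$ [18], which is not the prior used here. To our knowledge, nobody has asked whether $X$, having disappeared from the conditions for (2), can be removed from the bound itself.

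Let $z=y-X\mu_\beta$. A supremum over $X$ will always range over all $p$, $X$ and $\Sigma_\beta$, with $Z$, $a$, $b$ and $z$ fixed. When $\mu_\beta=0$, this just means that the data are fixed. If $z$ lies in the column space of $X$, as it does whenever $\operatorname{rank}(X)=N$, define
$$\tau=z^T(X\Sigma_\beta X^T)^+z.$$
We begin with proper priors, for which we write $s_i=\min\{1,a_i/2\}$.

**Corollary 1.** *Under a proper prior, the following hold for every $Z$.*

1. *Inequality (2) holds with $M$ and $\varrho<1$ that do not depend on $X$.*
2. *If $z$ is in the column space of $X$, then*
$$T\le1+e^{\tau/2}\max_{0\le i\le r}\frac{q_i/2+\tau}{s_i(a_i-s_i)}. \tag{3}$$
3. *If $z=0$ and $\min_i a_i\ge2$, then $\displaystyle\sup_X\rho=\max_{0\le i\le r}\frac{q_i}{q_i+2a_i-2}$.*

The bound (3) does not involve the entries of $Z$ and does not grow with the number of factors. It is most useful when $p>N$. For example, if $X$ has independent standard normal entries and $\Sigma_\beta=I$, then $\mathrm E\tau=\|z\|^2/(p-N-1)$ for $p>N+1$.

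Improper priors behave differently. Let
$$n_i=\operatorname{rank}(Z_1\ \cdots\ Z_i)-\operatorname{rank}(Z_1\ \cdots\ Z_{i-1}),\qquad n_0=N-\operatorname{rank}(Z)$$
be the degrees of freedom in the sequential analysis of variance table for the random factors. We use the condition
$$n_i+2a_i>0,\qquad i=0,\dots,r. \tag{4}$$
Corollary 2 of A&H assumes that $n_0+2a_0>2$ and that $q_i+2a_i>q-\operatorname{rank}(Z)+2$ for $i\ge1$. Since $n_i\ge q_i-(q-\operatorname{rank}Z)$, these imply (4). Its remaining conditions, when imposed for every $X$, are the conditions on $b$ in (1).

Call $a$ *resonant* if there is a nonempty $S\subseteq\{0,\dots,r\}$ such that $a_i\le0$ for all $i\in S$ and $2\sum_{i\in S}a_i$ is an integer.

**Corollary 2.** *Under an improper prior satisfying (4), the following hold.*

1. *We have $\sup_X\rho<1$ if and only if $a$ is not resonant.*
2. *If $a$ is resonant, then $\sup\{T:d_{\max}\le D\}$ has exact order $\log^2D$ as $D\to\infty$.*
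3. *Whether or not $a$ is resonant, $\sup_X\|P^n(\lambda,\cdot)-\pi\|_1=2$ for all $n$ and $\lambda$. Thus $M$ and $\varrho$ cannot both be free of $X$.*

A flat prior on a standard deviation has $a_i=-1/2$ (see [9]), a flat prior on a variance has $a_i=-1$, and a prior with a scale-invariant tail has $a_i=0$. Each of these is resonant. Resonance is not monotone in the heaviness of the prior tail. If the other shapes are positive, there is a uniform rate for $a_1=-0.49$ and for $a_1=-0.51$, but none for $a_1=-0.5$. It can also be a joint effect of several priors, as when $a_1=a_2=-1/4$.

Section 2 describes the sampler. Section 3 states three propositions, derives the corollaries, and reduces the propositions to five lemmas. Section 4 contains a discussion, and the lemmas are proved in the Appendix.

## 2. The block Gibbs sampler

We treat the error as factor 0, with $Z_0=I_N$ and $u_0=y-X\beta-\sum_{i\ge1}Z_iu_i$. Put $d=r+1$, $\alpha_i=a_i+q_i/2$ and $\bar q=\max_{0\le i\le r}q_i$. We work with the log variances $t_i=-\log\lambda_i$, and all densities are with respect to $dt$ on $\mathbb R^d$. Define
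$$G=X\Sigma_\beta X^T,\qquad B=(e^{t_0/2}Z_0\ \cdots\ e^{t_r/2}Z_r),\qquad V=G+BB^T,$$
$$A=B^TV^{-1}B,\qquad Q=z^TV^{-1}z.$$
Every nonnegative definite $G$ arises from some $X$, and $\|G\|=d_{\max}^2$. We have $0\preceq A\preceq I$. Write $A_{ij}$ for the $q_i\times q_j$ blocks of $A$, and $A_{SS}$ for the principal submatrix belonging to a set $S$ of factors. Note that $Q\le e^{-t_0}\|z\|^2$, and that $Q\le\tau$ whenever $\tau$ is defined.

Given $\theta$, the $\lambda_i$ are independent $\mathrm{Gamma}(\alpha_i,\,b_i+\|u_i\|^2/2)$. Given $t$, the vector $\theta$ is normal, and $w=(e^{-t_i/2}u_i)_{i=0}^r$ satisfies
$$w\mid t\sim\mathrm N(\hat w,\ I-A),\qquad \hat w=B^TV^{-1}z,\qquad\|\hat w\|^2\le Q. \tag{5}$$
The marginal posterior is $\pi\propto e^{-U-Q/2}$, where
$$U(t)=\sum_{i=0}^r\big(a_it_i+b_ie^{-t_i}\big)+\tfrac12\log\det V. \tag{6}$$

When $\pi$ is proper, $P$ is a nonnegative definite operator on $L^2(\pi)$, and $\rho$ is the squared maximal correlation between $\theta$ and $t$ [17]. Equivalently,
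$$T=\sup_g\frac{\operatorname{Var}g(\theta)}{\mathrm E\operatorname{Var}[g(\theta)\mid t]}=\sup_f\frac{\operatorname{Var}f(t)}{\mathrm E\operatorname{Var}[f(t)\mid\theta]}. \tag{7}$$
The suprema are over nonconstant square-integrable functions, and bounded functions suffice.

The conditional density of $t$ given $\theta$ is at most $\bar k=\prod_i\alpha_i^{\alpha_i}e^{-\alpha_i}/\Gamma(\alpha_i)$. The transition density $k(t'|t)$ therefore has the same bound. By reversibility, $k(t'|t)/\pi(t')=k(t|t')/\pi(t)\le\bar k/\pi(t)$, so
$$\|P^n(t,\cdot)-\pi\|_1\le\{\bar k/\pi(t)\}^{1/2}\rho^{n-1}. \tag{8}$$

Finally, let $P_\infty$ be the kernel obtained by replacing (5) with $w\sim\mathrm N(0,I)$, and let $k_\infty$ be its density. If the smallest eigenvalue of $G$ tends to infinity, then $V^{-1}\to0$, and the law (5) converges to $\mathrm N(0,I)$ in total variation. Hence, for each $t$,
$$k(\cdot|t)\to k_\infty(\cdot|t)\quad\text{pointwise and in }L^1. \tag{9}$$

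## 3. Uniform convergence analysis of the block Gibbs sampler

Let $J=\{i:a_i\le0\}$ and $a(S)=\sum_{i\in S}a_i$. Define
$$\gamma=\min\Big(\{a_i:i\notin J\}\cup\big\{\operatorname{dist}\big(a(S),\tfrac12\mathbb Z\big):\emptyset\ne S\subseteq J\big\}\Big).$$
Then $\gamma=0$ exactly when $a$ is resonant. We read $1/0$ as $\infty$. Our main result describes the transition between the two regimes.

**Proposition 1.** *Fix $Z$, $b$ and $z$, and let $\mathcal A$ be a compact set of vectors $a$ satisfying (1) and (4). The posterior is proper for every $a\in\mathcal A$ and every $X$. There are constants $0<c<C<\infty$ such that, for all $a\in\mathcal A$ and $D\ge2$,*
$$c\big(1+\min\{\gamma^{-2},\log^2D\}\big)\le\sup_{X:\,d_{\max}\le D}T\le C\big(1+\min\{\gamma^{-2},\log^2D\}\big).$$

Away from resonance there are explicit bounds that do not need (4) and are uniform in $Z$ as well. Put $\kappa=1+\|z\|^2/(2b_0)$. Below, $C_0$ denotes an absolute constant whose value may change from line to line.

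**Proposition 2.** *Suppose that the posterior is proper and $\gamma>0$, and let $\bar v=d\{1+4d(d+1)/\gamma\}^2$. Then*
$$T\le2+C_0\,\kappa^{\alpha_0}\{\bar q+\alpha_0(\kappa-1)\}(\bar v+\log^2\kappa).$$
*If $z$ is in the column space of $X$, then also*
$$T\le1+C_0\,e^{\tau/2}(\bar q+\tau)\,\bar v,$$
*and, if the prior is proper, (3) holds.*

**Proposition 3.** *Under a proper prior, if the smallest eigenvalue of $X\Sigma_\beta X^T$ tends to infinity, then*
$$\rho\to\rho_*:=\max_{0\le i\le r}\rho_i,\qquad\rho_i=\frac{\Gamma(q_i/2+s_i)\,\Gamma(\alpha_i-s_i)}{\Gamma(q_i/2)\,\Gamma(\alpha_i)}.$$

**Remark 1.** The hypothesis of Proposition 3 holds almost surely as $p\to\infty$ if $\Sigma_\beta=I$ and the columns of $X$ are independent draws from a law with a finite, nonsingular second moment matrix. If $a_i\ge2$, then $\rho_i=q_i/(q_i+2a_i-2)$. If $a_i<2$, then $\log\rho_i=-a_i^2\psi'(x)/4$ for some $x\in(q_i/2,\alpha_i)$, where $\psi'$ is the trigamma function. In that case $1/(1-\rho_i)\sim2q_i/a_i^2$ as $q_i\to\infty$. So the coefficient of $q_i$ in (3) at $\tau=0$ is optimal for every proper prior.

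We first derive the corollaries.

*Proof of Corollary 1.* Here $\gamma=\min_ia_i>0$, so Proposition 2 gives part 2 and shows that $\sup_X\rho<1$. By (8), part 1 follows once $\pi(t)$ is bounded below uniformly in $X$. Let $\pi_\infty$ be the prior density of $t$. Since $\partial_i\log\det V=\operatorname{tr}A_{ii}\in[0,q_i]$ and $0\le Q\le e^{-t_0}\|z\|^2$,
$$\frac{\pi_\infty(t)}{\pi(t)}\le\exp\big(e^{-t_0}\|z\|^2/2\big)\int\exp\Big\{\sum_i\frac{q_i}2(t_i-t_i')^+\Big\}\pi_\infty(t')\,dt'.$$
The right side is finite and free of $X$. For part 3, (3) with $\tau=0$ gives the upper bound, and Proposition 3 shows that it is approached. ∎

*Proof of Corollary 2.* Parts 1 and 2 are Proposition 1 with $\mathcal A=\{a\}$. For part 3, take $G=jI$ and let $j\to\infty$. The function $j^{N/2}e^{-U-Q/2}$ is bounded by the prior density and converges to it pointwise. The prior has infinite mass, so Fatou's lemma shows that the posterior probability of each compact set tends to zero. On the other hand, (9) and induction on $n$ show that $P^n(t,\cdot)$ converges in total variation to the probability measure $P_\infty^n(t,\cdot)$. ∎

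The propositions rest on five lemmas. The first controls the conditional distribution of $\theta$.

**Lemma 1.** *If $g$ is bounded and $h(t)=\mathrm E[g(\theta)\mid t]$, then*
$$\sum_{i=0}^r\frac{(\partial_ih)^2}{q_i/2+Q}\le\operatorname{Var}[g\mid t].$$

The function $U$ is convex (Lemma 6 in the Appendix). Let $U_\kappa$ be $U$ with $b_0$ replaced by $\kappa b_0$. Let $\nu_\kappa\propto e^{-U_\kappa}$, and let $v_\kappa=\sum_i\operatorname{Var}_{\nu_\kappa}(t_i)$. The next lemma says that $T$ depends on $X$, up to constant factors, only through $v_\kappa$.

**Lemma 2.** *The functions $e^{-U-Q/2}$, $e^{-U}$ and $e^{-U_\kappa}$ are all integrable if one of them is. In that case,*
$$\frac{\kappa^{-\alpha_0}v_\kappa}{\sum_i\psi'(\alpha_i)}\le T\le2+C_0\,\kappa^{\alpha_0}\{\bar q+\alpha_0(\kappa-1)\}(v_\kappa+\log^2\kappa).$$

The next two lemmas contain the arithmetic. They hold for any fixed $\kappa\ge1$.

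**Lemma 3.** *If $\nu_\kappa$ is proper and $\gamma>0$, then $v_\kappa\le\bar v$.*

**Lemma 4.** *In the setting of Proposition 1, $\nu_\kappa$ is proper for every $X$. There are positive constants $c,C,L_0$ such that the following hold for all $a\in\mathcal A$.*

1. *If $D\ge2$ and $d_{\max}\le D$, then $v_\kappa\le C\log^2D$.*
2. *If $L_0\le L\le1/\gamma$, then there is an $X$ with $d_{\max}^2\le e^{(r+3)L}$ and $v_\kappa\ge cL^2$.*

**Remark 2.** Integers enter for the following reason. The density $\nu_\kappa$ can be wide only if, at its mode, $U_\kappa$ has almost no curvature in the direction of some indicator vector $\mathbf 1_S$. This forces $A_{SS}$ to be nearly a projection. The equation for the mode then makes its trace nearly $-2a(S)$, and the trace of a projection is an integer. Conversely, a theorem of Horn says that an integer trace is the only obstruction to building such a projection. Because $X$ is unrestricted, that projection can be approximately realized.

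**Lemma 5.** *Under a proper prior, every smooth bounded $h$ satisfies*
$$\operatorname{Var}_{\nu_1}h\le\sum_{i=0}^r\frac{\mathrm E_{\nu_1}(\partial_ih)^2}{s_i(a_i-s_i)}.$$

We also use the following theorem of Kannan, Lovász and Simonovits [13] and Bobkov [4]. Every log-concave probability density $\nu$ on $\mathbb R^d$ satisfies, for smooth bounded $h$,
$$\operatorname{Var}_\nu h\le C_0\operatorname{tr}\{\operatorname{Cov}(\nu)\}\,\mathrm E_\nu\|\nabla h\|^2. \tag{10}$$
Combining such an inequality with regularity of the conditional distributions is a known strategy for two-block samplers; see, for example, [16].

*Proof of Proposition 1.* Propriety and the upper bound follow from Lemmas 2 and 3 and the first part of Lemma 4. For the lower bound, let $L=\min\{1/\gamma,\,2\log D/(r+3)\}$. If $L\ge L_0$, use the second part of Lemma 4 and the lower bound in Lemma 2. Otherwise use $T\ge1$. ∎

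*Proof of Proposition 2.* The first bound follows from Lemmas 2 and 3. If $z$ is in the column space of $X$, then $\pi\propto\nu_1e^{-Q/2}$ with $0\le Q\le\tau$. An inequality $\operatorname{Var}_{\nu_1}h\le\sum_ic_i\mathrm E_{\nu_1}(\partial_ih)^2$ therefore holds for $\pi$ with $c_i$ replaced by $e^{\tau/2}c_i$. (This is the Holley–Stroock argument: write $\operatorname{Var}h=\min_x\mathrm E(h-x)^2$ and compare densities.) With $g$ and $h$ as in Lemma 1,
$$\operatorname{Var}g=\mathrm E\operatorname{Var}[g\mid t]+\operatorname{Var}_\pi h\le\Big\{1+e^{\tau/2}\max_ic_i(q_i/2+\tau)\Big\}\mathrm E\operatorname{Var}[g\mid t].$$
Now apply (7). By (10) and Lemma 3 we may take $c_i=C_0\bar v$. Under a proper prior, Lemma 5 allows $c_i=1/\{s_i(a_i-s_i)\}$. ∎

*Proof of Proposition 3.* We first show that $P_\infty$ has rate $\rho_*$. It is a product of independent two-block Gibbs chains and is reversible for the prior $\pi_\infty$. So it suffices to treat one coordinate, and we drop the index. The variance $\sigma=e^t$ evolves as
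$$\sigma'=(b+\sigma\xi)/\eta,$$
where $\xi\sim\mathrm{Gamma}(q/2,1)$ and $\eta\sim\mathrm{Gamma}(\alpha,1)$ are independent. Conjugate chains of this kind, and their linear eigenfunctions, are studied in [8].

Put $m(s)=\mathrm E(\xi/\eta)^s$, so that the claimed rate is $m(\min\{1,a/2\})$. Let $0<s\le1$ and $s<a/2$, so that $\sigma^s\in L^2(\pi_\infty)$. By concavity, two copies driven by the same $(\xi,\eta)$ satisfy
$$|\sigma'^s-\tilde\sigma'^s|\le(\xi/\eta)^s|\sigma^s-\tilde\sigma^s|.$$
Hence $\operatorname{Var}(P_\infty^nf)=O(m(s)^{2n})$ whenever $f$ is a Lipschitz function of $\sigma^s$. Such functions are dense, so the spectral theorem bounds the rate by $m(s)$. Letting $s\uparrow\min\{1,a/2\}$ gives the upper bound.

If $a>2$, then $\sigma-\mathrm E\sigma$ is a square-integrable eigenfunction with eigenvalue $m(1)$. If $a\le2$, take $f=\sigma^s$ with $s<a/2$. Then $P_\infty f\ge m(s)f$, so the rate is at least
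$$\frac{m(s)\mathrm Ef^2-(\mathrm Ef)^2}{\mathrm Ef^2-(\mathrm Ef)^2}.$$
As $s\uparrow a/2$, $\mathrm Ef^2\to\infty$ while $\mathrm Ef$ stays bounded, and this ratio tends to $m(a/2)$. Thus $P_\infty$ has rate $\rho_*$.

Now take a sequence of matrices as in the statement, with kernels $P_j$, posteriors $\pi_j$ and rates $\rho^{(j)}$. The factor $(\det G/\det V)^{1/2}e^{-Q/2}$ is at most one and tends to one, so $\pi_j\to\pi_\infty$ in $L^1$. Together with (9), this makes the lag-one autocorrelation of each bounded nonconstant function converge. Hence $\liminf\rho^{(j)}\ge\rho_*$.

For the reverse inequality we use a drift condition, in the spirit of [14]. Suppose that $\rho^{(j)}\to\bar\rho>\rho_*$ along a subsequence, and fix $\rho'\in(\rho_*,\bar\rho)$. Let $W=\sum_i(e^{s_it_i}+e^{-t_i})$. This function is at least one and has compact sublevel sets. By (5), $\|w_i\|$ is stochastically smaller than $\sqrt\tau+\chi_{q_i}$, and $\tau\to0$. The gamma moments and the inequality $(b+x)^s\le b^s+x^s$ now give
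$$P_jW\le\{\rho_*+o(1)\}W+C,$$
with $C$ free of $j$ and the $o(1)$ uniform in $t$. So there is a compact $\mathcal C$ such that $P_jW/W\le\rho'+C1_{\mathcal C}$ for large $j$. Reversibility and the inequality
$$2f(t)f(t')\le f(t)^2\frac{W(t')}{W(t)}+f(t')^2\frac{W(t)}{W(t')}$$
then yield
$$\langle f,P_jf\rangle_{\pi_j}\le\rho'\|f\|_{\pi_j}^2+C\int_{\mathcal C}f^2\pi_j. \tag{11}$$

Choose mean-zero unit vectors $f_j\in L^2(\pi_j)$ with $\|P_jf_j-\rho^{(j)}f_j\|\to0$. Passing to a further subsequence, $F_j=f_j\sqrt{\pi_j}$ converges weakly in $L^2(dt)$ to some $F$, and $F\perp\sqrt{\pi_\infty}$. On $L^2(dt)$, the operator $P_j$ becomes the integral operator $K_j$ with kernel $\{k_j(t'|t)k_j(t|t')\}^{1/2}$. The square of this kernel is at most $\bar k\,k_j(t'|t)$.

By (9) and generalized dominated convergence, $1_{\mathcal C'}K_j\to1_{\mathcal C'}K_\infty$ in Hilbert–Schmidt norm for every compact $\mathcal C'$. It follows that $\bar\rho F_j\to K_\infty F$ strongly in $L^2(\mathcal C')$. Therefore $K_\infty F=\bar\rho F$, and (11) gives $\int_{\mathcal C}F^2\ge(\bar\rho-\rho')/C>0$. So $P_\infty$ has a mean-zero eigenfunction with eigenvalue $\bar\rho>\rho_*$, which is a contradiction. ∎

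## 4. Discussion

The matrices in Lemma 4 are constructed to make the sampler slow. When some shape is zero, however, ordinary high-dimensional designs already attain the worst order.

**Proposition 4.** *Assume (4), and suppose that $a_i=0$ for some $i$. If $X\Sigma_\beta X^T/p$ converges to a positive definite matrix as $p\to\infty$, then $T$ has exact order $\log^2p$.*

*Proof.* Proposition 1 gives the upper bound. For the lower bound, fix all coordinates except $t_i$. The function $\log\det V$ is nondecreasing in $t_i$, and its increase between $t_i=-\infty$ and $t_i=\log p$ is at most $p\operatorname{tr}(Z_i^TG^{-1}Z_i)=O(1)$. So at both $t_i=0$ and $t_i=\log p$, the function $U_\kappa$ is within $O(1)$ of its infimum over $t_i$, uniformly in the other coordinates. By Lemma 7 in the Appendix, the conditional variance of $t_i$ under $\nu_\kappa$ is at least $c\log^2p$. Now apply Lemma 2. ∎

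Resonance is easily avoided. For example, $a_0>0$ and $a_1=\dots=a_r=-\frac12+\frac1{2(r+1)}$ give $\gamma=\min\{a_0,\frac1{2(r+1)}\}$.

Some condition such as (4) is needed for resonance to cause slow convergence. Take $r=2$ and $Z_1=Z_2$ of rank at least two, with $a_0>0$, $a_1=-1/2$ and $a_2=-1/4$. The posterior is proper because $\log\det V\ge2\max\{t_1,t_2,0\}-Nt_0^--C$. The only resonant set is $S=\{1\}$. At the mode, (12) below gives
$$\|A_{12}\|_F^2\ge\operatorname{tr}(A_{11})\operatorname{tr}(A_{22})/N\ge1/(2N).$$
By (13), the curvature along $\mathbf 1_S$ is then at least $1/(4N)$, and the proof of Lemma 3 still gives a bound free of $X$.

Two questions remain open here. The factor $\kappa^{\alpha_0}$ in the bound for general data is exponential in $N$, and we have not determined the best dependence on $z$. Also, when $z=0$ and the prior is proper with some $a_i<2$, we do not know whether $\sup_X\rho$ equals the limit $\rho_*$ in Proposition 3.

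## Appendix A: Preliminary results

The first lemma holds for $U$ and, with $\kappa b_0$ in place of $b_0$, for $U_\kappa$. Its last assertion is a generalized self-concordance property in the sense of Bach [3].

**Lemma 6.** *For $x\in\mathbb R^d$ and $S\subseteq\{0,\dots,r\}$,*
$$\partial_iU=a_i-b_ie^{-t_i}+\tfrac12\operatorname{tr}A_{ii}, \tag{12}$$
$$x^T\nabla^2U\,x=\sum_i\Big\{b_ie^{-t_i}+\tfrac12\operatorname{tr}(A-A^2)_{ii}\Big\}x_i^2+\tfrac12\sum_{i<j}\|A_{ij}\|_F^2(x_i-x_j)^2, \tag{13}$$
$$\mathbf 1_S^T\nabla^2U\,\mathbf 1_S=\sum_{i\in S}b_ie^{-t_i}+\tfrac12\operatorname{tr}\big(A_{SS}-A_{SS}^2\big). \tag{14}$$
*In particular, $\nabla^2U\succeq\operatorname{diag}(b_ie^{-t_i})$. If $\|x\|_\infty\le1$ and $f(s)=U(t+sx)$, then*
$$e^{-2s}f''(0)\le f''(s)\le e^{2s}f''(0),\qquad s\ge0. \tag{15}$$

*Proof.* Since $\partial_iV=e^{t_i}Z_iZ_i^T$, we have
$$\partial_i\log\det V=\operatorname{tr}A_{ii},\qquad\partial_i\partial_j\log\det V=\delta_{ij}\operatorname{tr}A_{ii}-\|A_{ij}\|_F^2.$$
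Also $\sum_j\|A_{ij}\|_F^2=\operatorname{tr}(A^2)_{ii}$. These identities give (12)–(14).

For (15), let $\phi(s)=\log\det V(t+sx)$, and let $\Pi=\Pi(s)$ be the orthogonal projection onto the row space of $(G^{1/2}\ \ B(t+sx))$. Put $\Xi=0_{N\times N}\oplus\bigoplus_ix_iI_{q_i}$ and $R=(I-\Pi)\Xi\Pi$. Then $\phi'=\operatorname{tr}(\Xi\Pi)$ and $\Pi'=(R+R^T)/2$. Hence
$$\phi''=\operatorname{tr}(\Xi^2\Pi)-\operatorname{tr}(\Xi\Pi\Xi\Pi)=\|R\|_F^2,$$
$$\phi'''=\operatorname{tr}(\Xi^2R)-2\operatorname{tr}(\Xi\Pi\Xi R)=\operatorname{tr}(R^T\Xi R)-\operatorname{tr}(R\,\Xi R^T).$$
Thus $|\phi'''|\le2\phi''$. The terms $b_ie^{-t_i-sx_i}$ satisfy the same inequality, so $|f'''|\le2f''$, which gives (15). ∎

**Lemma 7.** *Let $\nu\propto e^{-\Phi}$ be a probability density on $\mathbb R^m$ with $\Phi$ convex. If $\max\{\Phi(t'),\Phi(t'')\}\le\inf\Phi+c$, then*
$$\operatorname{tr}\operatorname{Cov}(\nu)\ge2^{-m-4}e^{-c/2}\|t'-t''\|^2.$$

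*Proof.* Let $\mu$ be the mean. We may assume that $\|t'-\mu\|\ge\|t'-t''\|/2$. Convexity gives $\nu((t+t')/2)\ge e^{-c/2}\nu(t)$ for all $t$. By a change of variables and Jensen's inequality,
$$\operatorname{tr}\operatorname{Cov}(\nu)\ge2^{-m}e^{-c/2}\,\mathrm E_\nu\Big\|\frac{t+t'}2-\mu\Big\|^2\ge2^{-m}e^{-c/2}\frac{\|t'-\mu\|^2}4.\qquad∎$$

## Appendix B: Proof of Lemma 1

Given $t$, the density of $\theta$ is proportional to a fixed function times $\exp(-\frac12\sum_ie^{-t_i}\|u_i\|^2)$. So $h$ is smooth. For $x\in\mathbb R^d$ and $\Xi=\bigoplus_ix_iI_{q_i}$,
$$x\cdot\nabla h=\operatorname{Cov}\big[g,\ \tfrac12w^T\Xi w\mid t\big].$$
Put $\Omega=I-A$, so that $0\preceq\Omega\preceq I$. By (5),
$$\operatorname{Var}\big[\tfrac12w^T\Xi w\mid t\big]=\tfrac12\operatorname{tr}(\Xi\Omega\Xi\Omega)+\hat w^T\Xi\Omega\Xi\hat w\le\sum_ix_i^2(q_i/2+Q).$$
Apply the Cauchy–Schwarz inequality with $x_i=\partial_ih/(q_i/2+Q)$. ∎

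## Appendix C: Proof of Lemma 2

Let $m=e^{-U-Q/2}$, $m_\kappa=e^{-U_\kappa}$ and $\ell=\log\kappa$. Let $e_0$ be the unit vector in the direction $t_0$. Increasing $t_0$ by $s\ge0$ raises $\log\det V$ by at most $Ns$, and it does not increase $Q$ or $b_0e^{-t_0}$. Together with $0\le Q\le e^{-t_0}\|z\|^2$, this gives
$$m_\kappa(t)\le m(t)\le e^{-U(t)}\le\kappa^{\alpha_0}m_\kappa(t+\ell e_0),\qquad m(t)\le e^{\alpha_0s}m(t+se_0). \tag{16}$$
The claim about integrability follows. Since log-concave densities have all moments, (16) also shows that $t_i\in L^2(\pi)$.

By (16), $\pi\ge\kappa^{-\alpha_0}\nu_\kappa$, so $\operatorname{Var}_\pi t_i\ge\kappa^{-\alpha_0}\operatorname{Var}_{\nu_\kappa}t_i$. Since $\operatorname{Var}[t_i\mid\theta]=\psi'(\alpha_i)$, (7) gives $T\psi'(\alpha_i)\ge\operatorname{Var}_\pi t_i$. Summing over $i$ proves the lower bound.

For the upper bound, let $\mathcal H=\{t:e^{-t_0}\le2\alpha_0/b_0\}$. Markov's inequality gives $\Pr(t\in\mathcal H\mid\theta)\ge1/2$. With $g$ and $h$ as in Lemma 1, it follows that, for any constant $x$,
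$$\tfrac12\operatorname{Var}g\le\mathrm E\big[(g-x)^21_{\mathcal H}(t)\big]\le\mathrm E\operatorname{Var}[g\mid t]+\int_{\mathcal H}(h-x)^2\pi. \tag{17}$$

The density $\nu_\kappa$ is the posterior for $z=0$ and rate $\kappa b_0$. The same use of Markov's inequality shows that it gives probability at least $1/2$ to the half-space $\mathcal H'=\mathcal H+\ell e_0\subseteq\mathcal H$. Its conditional law on $\mathcal H'$ is log-concave, with total variance at most $2v_\kappa$. Let $x$ be the mean of $h$ under that law. By (16) and (10),
$$\int_{\mathcal H}\{h(t+\ell e_0)-x\}^2m(t)\,dt\le\kappa^{\alpha_0}\int_{\mathcal H'}(h-x)^2m_\kappa\le C_0\kappa^{\alpha_0}v_\kappa\int_{\mathcal H}\|\nabla h\|^2m.$$
The Cauchy–Schwarz inequality and the last inequality in (16) give
$$\int_{\mathcal H}\{h(t+\ell e_0)-h(t)\}^2m(t)\,dt\le\ell\int_0^\ell\!\!\int_{\mathcal H}\{\partial_0h(t+se_0)\}^2m(t)\,dt\,ds\le\ell^2\kappa^{\alpha_0}\int_{\mathcal H}\|\nabla h\|^2m.$$
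Combining the two bounds,
$$\int_{\mathcal H}(h-x)^2\pi\le C_0\kappa^{\alpha_0}(v_\kappa+\ell^2)\int_{\mathcal H}\|\nabla h\|^2\pi.$$
On $\mathcal H$ we have $Q\le4\alpha_0(\kappa-1)$, so Lemma 1 gives $\|\nabla h\|^2\le\{\bar q/2+4\alpha_0(\kappa-1)\}\operatorname{Var}[g\mid t]$ there. Substitute into (17) and use (7). ∎

## Appendix D: Proof of Lemma 3

Write $U$ and $b_0$ for $U_\kappa$ and $\kappa b_0$. As $U$ is convex and $e^{-U}$ is integrable, $U$ has a minimizer $t^*$. Let $H=\nabla^2U(t^*)$. We claim that
$$\mathbf 1_S^TH\mathbf 1_S\ge\gamma/2\qquad\text{for every nonempty }S. \tag{18}$$

If $S$ contains an index with $a_i>0$, then (12) gives $b_ie^{-t_i^*}\ge a_i\ge\gamma$, and (18) follows from (14).

Otherwise $S\subseteq J$. Let $\omega_j\in[0,1]$ be the eigenvalues of $A_{SS}$ at $t^*$, and let $n$ be the number of them that exceed $1/2$. Then
$$|\operatorname{tr}A_{SS}-n|\le\sum_j\min\{\omega_j,1-\omega_j\}\le2\operatorname{tr}\big(A_{SS}-A_{SS}^2\big).$$
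Summing (12) over $S$ and using (14), we obtain
$$\gamma\le|a(S)+n/2|\le\sum_{i\in S}b_ie^{-t_i^*}+\operatorname{tr}\big(A_{SS}-A_{SS}^2\big)\le2\,\mathbf 1_S^TH\mathbf 1_S.$$
This proves (18).

Now let $\|x\|_\infty=1$. Write the vector of absolute values as $|x|=\sum_{j=1}^d\delta_j\mathbf 1_{S_j}$, where the $S_j$ are nested nonempty sets, $\delta_j\ge0$ and $\sum_j\delta_j=1$. All coefficients in (13) are nonnegative, so
$$x^THx\ge|x|^TH|x|\ge\sum_j\delta_j^2\,\mathbf 1_{S_j}^TH\mathbf 1_{S_j}\ge\frac{\gamma}{2d}.$$
By (15), the function $f(s)=U(t^*+sx)$ satisfies $f'(s)\ge\gamma(1-e^{-2s})/(4d)$. Setting $R=\|t-t^*\|_\infty$, we conclude that
$$(t-t^*)\cdot\nabla U(t)\ge\frac{\gamma}{4d}(R-1).$$
Integration by parts along rays from $t^*$ gives $\mathrm E[R\,(t-t^*)\cdot\nabla U]=(d+1)\mathrm ER$ under $\nu_\kappa$. Therefore
$$\mathrm ER^2\le\{1+4d(d+1)/\gamma\}\,\mathrm ER.$$
Since $\mathrm ER\le(\mathrm ER^2)^{1/2}$ and $v_\kappa\le d\,\mathrm ER^2$, the lemma follows. ∎

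## Appendix E: Proof of Lemma 4

Again write $U$ and $b_0$ for $U_\kappa$ and $\kappa b_0$. All constants, including those in $O(\cdot)$, depend only on $Z$, $b$, $\kappa$ and $\mathcal A$.

*Part 1.* Choose $n_i$ columns of each $Z_i$, $i\ge1$, that together form a basis for the column space of $Z$. Given $t$, retain the columns whose factor has $t_i>0$, and complete them to a basis of $\mathbb R^N$ with columns of $Z_0=I$. The number of added columns is between $n_0$ and $N$. Discarding all other terms of $V$ gives
$$\log\det V\ge\sum_{i=0}^rn_it_i^+-Nt_0^--C.$$
By (1) and (4), it follows that, for every $X$,
$$U(t)\ge\sum_i(a_i+n_i/2)t_i^++\sum_i\big(b_ie^{-t_i}-a_it_i^-\big)-\tfrac N2t_0^--C\ge c\|t\|-C'.$$
Hence $\nu_\kappa$ is proper. If $d_{\max}\le D$, then $U\le C\log D$ on the unit cube, so $\nu_\kappa(t)\le\exp(C\log D-c\|t\|)$. This implies $\mathrm E\|t\|^2\le C\log^2D$, which proves part 1. The same two bounds on $U$ show that its minimizer satisfies
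$$\|t^*\|\le C\log D. \tag{19}$$

*Part 2.* We construct $G$ and a point $t$ at which $U$ is nearly stationary and nearly flat in a direction $\mathbf 1_S$.

*Step 1: target traces.* If $\gamma=a_j$ for some $j\notin J$, take $S=\{j\}$ and $x_j=0$. Otherwise, take a set $S\subseteq J$ that attains $\gamma$. By (4), the numbers $-2a_i$, $i\in S$, lie in the intervals $[0,n_i]$. Moving them within these intervals by a total of $2\gamma$ gives numbers $x_i$ with an integer sum.

In both cases, put $x_i=-2a_i$ for $i\in J\setminus S$, and let $I_*=J\cup S$. Then $\sum_{i\in S}x_i$ is an integer, and
$$0\le x_i\le n_i,\qquad|a_i+x_i/2|\le\gamma\le1/L\qquad(i\in I_*).$$

*Step 2: a target for $A$.* Order the factors as $1,\dots,r,0$. Define
$$\mathcal R_i=\{Z_i^T\zeta:\ Z_j^T\zeta=0\text{ for all }j\text{ preceding }i\}\subseteq\mathbb R^{q_i}.$$
This space has dimension $n_i$. We regard it as a subspace of the $i$th block of $\mathbb R^{N+q}$.

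By Horn's theorem [11], any finite list of numbers in $[0,1]$ with an integer sum is the diagonal of a real orthogonal projection. Apply this, using orthonormal bases of the $\mathcal R_i$, to the list containing $n_i$ copies of $x_i/n_i$ for each $i\in S$. We obtain a projection with range in $\bigoplus_{i\in S}\mathcal R_i$ whose $i$th diagonal block has trace $x_i$. For each $i\in I_*\setminus S$, add $x_i/n_i$ times the projection onto $\mathcal R_i$. Factors with $n_i=0$ contribute nothing.

The resulting matrix $A^\circ$ satisfies $0\preceq A^\circ\preceq I$ and has range in $\bigoplus_{i\in I_*}\mathcal R_i$. Moreover, $\operatorname{tr}A_{ii}^\circ=x_i$ for $i\in I_*$, and $A^\circ_{SS}$ is a projection.

*Step 3: the point $t$.* For $i\in I_*$, set $t_i=(r+3-i)L$ if $i\ge1$, and $t_i=2L$ if $i=0$. For $i\notin I_*$ we have $a_i,b_i>0$, and we define $t_i$ by
$$b_ie^{-t_i}=\max\{a_i,1/L\}.$$
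These last coordinates are $O(\log L)$. So, if $L_0$ is large enough, then $t_j\le t_i-L$ whenever $i\in I_*$ and $j$ follows $i$.

Put $\varepsilon=e^{-L/2}$. For $i\in I_*$ and $\zeta$ as in the definition of $\mathcal R_i$, the vector $e^{-t_i/2}B^T\zeta$ equals $Z_i^T\zeta$ in block $i$. It vanishes in the preceding blocks and is $O(\varepsilon\|\zeta\|)$ in the following ones. Consequently, if $\Pi$ is the projection onto the row space of $B$, then
$$\|(I-\Pi)A^\circ\|=O(\varepsilon).$$

*Step 4: the matrix $X$.* Put $V_0=BB^T$ and $O_1=V_0^{-1/2}B$, so that $O_1O_1^T=I$ and $O_1^TO_1=\Pi$. Define
$$H=\varepsilon I+(1-\varepsilon)O_1A^\circ O_1^T,\qquad G=V_0^{1/2}(H^{-1}-I)V_0^{1/2}.$$
Since $\varepsilon I\preceq H\preceq I$, the matrix $G$ is nonnegative definite. Also $\|G\|\le\|V_0\|/\varepsilon\le e^{(r+3)L}$ if $L_0$ is large. Take $X=G^{1/2}$ and $\Sigma_\beta=I$. At the point $t$ we then have
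$$A=O_1^THO_1=\varepsilon\Pi+(1-\varepsilon)\Pi A^\circ\Pi=A^\circ+O(\varepsilon).$$

*Step 5: the variance.* By (12) and (14),
$$\|\nabla U(t)\|=O(1/L),\qquad\mathbf 1_S^T\nabla^2U(t)\mathbf 1_S=O(\varepsilon).$$
We have $\|t\|=O(L)$ by construction and $\|t^*\|=O(L)$ by (19). Convexity therefore gives
$$U(t)-U(t^*)\le\nabla U(t)\cdot(t-t^*)=O(1).$$
By (15),
$$U\big(t+\tfrac L4\mathbf 1_S\big)-U(t)\le\tfrac L4\,O(1/L)+O\big(\varepsilon e^{L/2}\big)=O(1).$$
So $U$ is within $O(1)$ of its minimum at two points that are at least $L/4$ apart. Lemma 7 gives $v_\kappa\ge cL^2$. ∎

## Appendix F: Proof of Lemma 5

We use the Bochner method for Poincaré inequalities, applied coordinatewise as by Helffer [10] and Ledoux [15]. Expectations are under $\nu_1$.

For $\phi\in C_c^\infty(\mathbb R^d)$, integration by parts gives
$$0\le\mathrm E(\partial_i\phi-s_i\phi)^2=\mathrm E(\partial_i\phi)^2-s_i\mathrm E[\phi^2\partial_iU]+s_i^2\mathrm E\phi^2.$$
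By (12), $\partial_iU\ge a_i-b_ie^{-t_i}$. Since $s_i\le1$, it follows that
$$\mathrm E\big[(\partial_i\phi)^2+b_ie^{-t_i}\phi^2\big]\ge s_i(a_i-s_i)\,\mathrm E\phi^2. \tag{20}$$

Let $\mathcal L=\Delta-\nabla U\cdot\nabla$ and $\varphi\in C_c^\infty(\mathbb R^d)$. Bochner's identity, Lemma 6, and (20) with $\phi=\partial_i\varphi$ give
$$\mathrm E(\mathcal L\varphi)^2=\mathrm E\|\nabla^2\varphi\|_F^2+\mathrm E\big[\nabla\varphi^T\nabla^2U\,\nabla\varphi\big]\ge\sum_is_i(a_i-s_i)\,\mathrm E(\partial_i\varphi)^2.$$
Hence, by the Cauchy–Schwarz inequality,
$$(\mathrm E[h\,\mathcal L\varphi])^2=(\mathrm E[\nabla h\cdot\nabla\varphi])^2\le\mathrm E(\mathcal L\varphi)^2\sum_i\frac{\mathrm E(\partial_ih)^2}{s_i(a_i-s_i)}.$$
For a smooth positive probability density on $\mathbb R^d$, the functions $\mathcal L\varphi$ with $\varphi\in C_c^\infty$ are dense among the mean-zero functions in $L^2$ [5, 6]. Letting $\mathcal L\varphi$ tend to $h-\mathrm Eh$ proves the lemma. ∎
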